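# Multiplicity of the optimal fundamental frequency of unsupported and axisymmetrically supported trusses on fine ground structures

Claude

*Autonomous unpublished manuscript*

**Abstract** The lowest eigenfrequencies of a truss often coalesce when the fundamental one is maximized. This paper gives conditions on the problem data under which they must do so. The bars are massless and carry a lumped approximation of a bounded, compactly supported mass density of bounded variation. We prove that, on every sufficiently fine full ground structure, every optimal truss has a multiple fundamental eigenvalue in two cases. In the first there are no supports, and the design domain is the plane, three-dimensional space, or a three-dimensional ball centred at the centre of mass. In the second the design domain is a compact convex body of revolution, filled by the mass and clamped on an axisymmetric set with a smooth surface patch. Neither the mass nor the nodes need have any symmetry. In both cases the gap between the two lowest eigenvalues of any feasible design is at most a mesh-independent constant times its loss in objective value.

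**Keywords** Fundamental eigenfrequency · Multiplicity · Truss topology optimization · Michell structures

## 1 Introduction

Optimizing a structure for its lowest eigenvalue often makes that eigenvalue multiple. The clamped column of Olhoff and Rasmussen (1977) is the classical instance, and the phenomenon is common in trusses designed for maximum fundamental frequency (Ohsaki et al. 1999; Achtziger and Kočvara 2007). It matters because sensitivities and optimality criteria based on a single mode then cease to be valid (Seyranian et al. 1994).

Building on Pataki (1998), Thore (2016) proved that the eigenvalue is multiple at an extreme point of the optimal set if more elements contain material than the order of the matrix. As he pointed out, this cannot in general be checked before the problem is solved. He also asked for results covering non-extremal solutions, singular generalized eigenvalue problems and upper bounds on the variables. Multiplicity can sometimes be predicted when the whole discrete problem has a symmetry group (see Kanno et al. 2001), or when the matrices are random (e.g. Bhardwaj and Narayanan 2026). For structures without such features it is usually determined numerically (Prabha and Kumar 2026).

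Here we give *a priori* conditions for trusses with massless bars that carry a distributed mass. The mass density is bounded, compactly supported and of bounded variation; a homogeneous body with Lipschitz boundary is an example. Let $\lambda_1(x)\le\lambda_2(x)$ be the two lowest squared eigenfrequencies of a design $x$, rigid-body modes excluded, and let $\lambda^*$ be the maximum of $\lambda_1$. We show that, on all sufficiently fine full ground structures,

$$\lambda_2(x)-\lambda_1(x)\le C\,\bigl(\lambda^*-\lambda_1(x)\bigr)\qquad\text{for every feasible }x, \tag{1}$$

with $C$ independent of the ground structure. In particular, $\lambda_1=\lambda_2$ exactly at every optimal solution.

Theorem 2 proves (1) for unsupported trusses designed in the whole plane, in the whole space, or in a three-dimensional ball about the centre of mass. Theorem 3 proves it in compact convex bodies of revolution that are filled by the mass and have axisymmetric supports with a smooth patch. Only the design domain and the supports are symmetric, so the matrices in general have no symmetry at all. Massless nodes are allowed, and so are bounds on the bar volumes, within the limits given in Section 3.1.

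The key step is Theorem 1. An optimum with a simple eigenvalue is optimal for a single load, so in the fine limit its mode is the displacement field of a structure of the type studied by Michell (1904). We show that the derivative of this field along a continuous symmetry of the domain and supports is a mechanism. A structure with positive fundamental frequency has no mechanism that deforms the mass. The mode must therefore be symmetric even though the mass is not, and Theorems 2 and 3 exclude the symmetric modes.

Several ingredients are known. The link between a simple optimal eigenvalue and a single-load problem is classical; see Dette and Studden (1993) for its form in experimental design. The description of Michell fields by a two-point inequality follows Bouchitté et al. (2008), and Lemma 2 is a discrete form of a known continuity estimate for such fields. Bounds obtained from several test fields, as in Lemma 5(i), are standard for scalar problems (Sun et al. 2006; Göring et al. 2008; Nayatani 2025). Testing with derivatives of a solution is an old device in stability theory (Casten and Holland 1978).

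## 2 Notation and basic facts

Let $d\in\{2,3\}$, and let $B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^d$. The letter $C$ denotes constants that may change from line to line but never depend on the ground structure. A displacement field $u$ gives the bar between $a$ and $b\neq a$ the strain

$$\varepsilon_{ab}(u)=\frac{(u(a)-u(b))\cdot(a-b)}{|a-b|^2}.$$

We write $e(u)=\frac12(\nabla u+\nabla u^{\mathsf T})$. Both strains vanish on the space $\mathcal K$ of *rigid motions* $\kappa(a)=Wa+c$, with $W$ skew-symmetric.

Throughout, the *data* $(\Omega,\Gamma,\rho)$ are as follows.

- The design domain $\Omega\subset\mathbb R^d$ is closed and convex, with non-empty interior.
- The clamped set $\Gamma\subset\Omega$ is closed. Either it is empty, and we put $\mathcal K_\Gamma=\mathcal K$, or no non-zero rigid motion vanishes on it, and we put $\mathcal K_\Gamma=\{0\}$.
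- The mass density $\rho\ge0$ belongs to $L^\infty(\mathbb R^d)\cap BV(\mathbb R^d)$ and has compact support contained in $\Omega$. It satisfies $\int\rho=1$ and $\int_{\Omega\setminus\Gamma}\rho>0$.

Let $P=\{\rho>0\}$. For a mass distribution $\mu$, including $\mu=\rho\,da$, define

$$\|u\|_\mu^2=\min_{\kappa\in\mathcal K_\Gamma}\int|u-\kappa|^2\,d\mu,$$

and let $\langle\cdot,\cdot\rangle_\mu$ be the associated bilinear form. Three standard facts will be used.

(A) Continuous fields $u_1,\dots,u_N$ on $\Omega$ satisfy $\sum_i\varepsilon_{ab}(u_i)^2\le1$ for all $a\ne b$ if and only if their distributional strains are bounded functions with $\sum_i(\xi^{\mathsf T}e(u_i)\xi)^2\le1$ a.e. for all unit vectors $\xi$. Indeed, both conditions survive mollification, and for a smooth field $\varepsilon_{ab}$ is the mean of $\xi^{\mathsf T}e\,\xi$ along the bar, $\xi$ being its direction.

(B) On a bounded Lipschitz domain, in particular a convex one, $u\in L^2$ and $e(u)\in L^2$ imply $u\in H^1$ (Korn's theorem; see Ciarlet 2010).

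(C) Two $H^1$ functions that agree on a measurable set have equal gradients a.e. on that set. Two polynomials that agree on a set of positive measure are identical.

## 3 The single-mode bound

A *full ground structure* consists of a finite set of nodes $\mathcal N\subset\Omega$ and the $m$ bars joining all pairs of nodes. The nodal masses, some of which may be zero, form a probability measure $\mu$ on $\mathcal N$. Let $\mathcal U$ be the space of nodal displacements that vanish on $\mathcal N\cap\Gamma$. With Young's modulus and the total volume scaled to one, the bar volumes range over

$$\mathcal X=\Bigl\{x\in\mathbb R^m\ \Big|\ \underline x_i\le x_i\le\overline x_i,\ \sum_{i=1}^m x_i=1\Bigr\},\qquad 0\le\underline x_i<\overline x_i\le\infty.$$

The stiffness form is $E_x(u,v)=\sum_i x_i\,\varepsilon_i(u)\varepsilon_i(v)$, where $\varepsilon_i$ is the strain in bar $i$. We abbreviate $E_x(u)=E_x(u,u)$.

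The quotient of $\mathcal U$ by the fields with $\|u\|_\mu=0$ is a Euclidean space, of dimension $n$ say. On it the condensed stiffness matrix $A(x)$ is defined by

$$\langle z,A(x)z\rangle_\mu=\min\{E_x(u)\mid u\text{ represents }z\}.$$

Its eigenvalues $0\le\lambda_1(x)\le\dots\le\lambda_n(x)$ are the squared eigenfrequencies of the truss, without the rigid-body modes. This definition allows singular stiffness and mass matrices. The problem studied is

$$\lambda^*=\max_{x\in\mathcal X}\lambda_1(x)=\max_{x\in\mathcal X}\ \min_{u\in\mathcal U,\ \|u\|_\mu=1}E_x(u). \tag{2}$$

Equivalently, the maximum eigenvalue of $-A(x)$ is minimized. When all nodes carry mass, $A$ is linear in $x$, as in the affine case of Thore (2016). We assume that $\mathcal X\ne\emptyset$ and $n\ge2$, which holds for all sufficiently fine problems in the sense defined below. The maximum is attained because $\lambda_1$ is upper semi-continuous.

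Interchanging the two operations in (2) gives the *single-mode bound*

$$\sigma=\inf_{u\in\mathcal U,\ \|u\|_\mu=1}\ \max_{y\in\mathcal X}E_y(u)\ \ge\ \lambda^*.$$

**Lemma 1** *If $\sigma>\lambda^*$, then every $x\in\mathcal X$ satisfies*

$$\lambda_2(x)-\lambda_1(x)\le\frac{\sigma}{\sigma-\lambda^*}\,\bigl(\lambda^*-\lambda_1(x)\bigr).$$

*Proof* Write $\lambda_i=\lambda_i(x)$. Let $z$ be a unit eigenvector for $\lambda_1$ and put $\alpha(u)=\langle z,u\rangle_\mu$. Then

$$E_x(u)\ge\lambda_1\alpha(u)^2+\lambda_2\bigl(\|u\|_\mu^2-\alpha(u)^2\bigr).$$

The function $E_y(u)$ is linear in $y$ and convex in $u$, and $\mathcal X$ is compact and convex. Since $\alpha(u)=1$ implies $\|u\|_\mu\ge1$, the minimax theorem (Sion 1958) gives

$$\max_{y\in\mathcal X}\ \inf_{\alpha(u)=1}E_y(u)=\inf_{\alpha(u)=1}\ \max_{y\in\mathcal X}E_y(u)\ge\sigma.$$

Hence some $y\in\mathcal X$ has $E_y(u)\ge\sigma\alpha(u)^2$ for all $u$. For $0\le t\le1$ it follows that

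$$\lambda^*\ge\lambda_1\bigl((1-t)x+ty\bigr)\ge\min\{(1-t)\lambda_1+t\sigma,\ (1-t)\lambda_2\}.$$

The first entry exceeds $\lambda^*$ when $t>t_0=(\lambda^*-\lambda_1)/(\sigma-\lambda_1)$, and $t_0<1$. Letting $t\downarrow t_0$ we obtain $(1-t_0)\lambda_2\le\lambda^*$, which rearranges to the assertion. $\square$

### 3.1 Fine ground structures

Let $0<\eta<1$. Problem (2) is called *$\eta$-fine* if the following hold for some integer $k\ge1$.

(F1) $\sum_i\underline x_i\le\eta$, and $\overline x_i-\underline x_i\ge1/k$ for all $i$.

(F2) Every point of $\Omega\cap B_{1/\eta}$ has at least $2k-1$ nodes within distance $\eta$. Every point of $\Gamma\cap B_{1/\eta}$ has a node belonging to $\Gamma$ within distance $\eta$.

(F3) All nodal masses lie within distance one of the support of $\rho$, and $|\int\varphi\,d\mu-\int\varphi\rho\,da|\le\eta$ for every 1-Lipschitz function $\varphi$.

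If the only bounds are $x\ge0$, one may take $k=1$. The conditions then just ask for a dense set of nodes and a reasonable lumping of the mass.

The continuous counterpart of $\sigma$ involves the set of *Michell fields*

$$\mathcal M=\{u:\Omega\to\mathbb R^d\mid u=0\text{ on }\Gamma,\ |\varepsilon_{ab}(u)|\le1\text{ for all }a\ne b\},$$

and the number $S=\sup_{u\in\mathcal M}\|u\|_\rho^2$. The next lemma supplies the necessary compactness.

**Lemma 2** *For every compact convex set $D$ with non-empty interior there is a constant $C$ with the following property. Let $\mathcal G\subset\mathcal N\subset\mathbb R^d$ be arbitrary sets such that every point of $D$ is within distance $\eta$ of a point of $\mathcal G$, where $0\le C\eta\le1$. Let $u:\mathcal N\to\mathbb R^d$ satisfy $|\varepsilon_{ab}(u)|\le1$ for all distinct $a\in\mathcal N$ and $b\in\mathcal G$. Then, for some $\kappa\in\mathcal K$, the field $v=u-\kappa$ satisfies*

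$$|v(a)|\le C,\qquad|v(a)-v(b)|\le Ct\log(2/t) \tag{3}$$

*whenever $a,b\in\mathcal N\cap D$, $0<t\le1$ and $t\ge\max\{|a-b|,C\eta\}$.*

*Proof* Fix a non-degenerate simplex with vertices $c_0,\dots,c_d\in D$. For $a\in D$ and $0<t\le1$ choose $p_j\in\mathcal G$ within distance $\eta$ of $a+t(c_j-a)$. Call the resulting simplex $\Delta(a,t)$, and for $t=1$ make the choice independent of $a$. We only use $t\ge C_0\eta$, with $C_0\ge1$ so large that the simplices $t^{-1}\Delta(a,t)$ are uniformly non-degenerate.

A symmetric matrix is determined by its quadratic form on the edges of a simplex. Thus the affine interpolant of $u$ on $\Delta(a,t)$ has strain bounded by $C$. Consequently there is $\kappa_{a,t}\in\mathcal K$ with $|u-\kappa_{a,t}|\le Ct$ at the vertices. We take $\kappa=\kappa_{a,1}$ independent of $a$.

Let $b\in\mathcal N$ with $|b-a|\le(1+\operatorname{diam}D)\,t$. The strain bounds on the bars from $b$ to the vertices give

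$$|(u-\kappa_{a,t})(b)\cdot(b-p_j)|\le Ct^2,\qquad j=0,\dots,d.$$

By subtraction the same holds with $b-p_j$ replaced by $p_i-p_j$, and therefore

$$|(u-\kappa_{a,t})(b)|\le Ct. \tag{4}$$

Applying (4) at the vertices of $\Delta(a,t')$, where $t/2\le t'\le t$, shows that $|\nabla\kappa_{a,t}-\nabla\kappa_{a,t'}|\le C$. Iteration gives $|\nabla\kappa_{a,t}-\nabla\kappa|\le C\log(2/t)$. The first bound in (3) is (4) with $t=1$. The second follows from the gradient bound and (4) at the points $a$ and $b$. $\square$

With $\mathcal G=\mathcal N=\Omega$ and $\eta=0$, the lemma shows that Michell fields have modulus of continuity $Ct\log(2/t)$ on bounded sets. It also shows that $\mathcal M$ is compact modulo $\mathcal K_\Gamma$ for locally uniform convergence. Here, if $\Gamma\neq\emptyset$, the motion $\kappa$ is bounded because $u$ vanishes on a fixed finite subset of $\Gamma$ on which no non-zero rigid motion vanishes.

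Hence $S$ is finite and attained. We call the maximizers *extremal fields*. Moreover $S>0$, as is seen from $u(a)=a$ if $\Gamma=\emptyset$, and from $u(a)=\operatorname{dist}(a,\Gamma)e_1$ otherwise.

**Lemma 3** *For any sequence of $\eta_\ell$-fine problems with $\eta_\ell\to0$, the single-mode bounds satisfy $\sigma_\ell\to1/S$.*

*Proof* The $L^2(\rho)$ inner product is non-degenerate on $\mathcal K$. By (F3), therefore, $\langle u,v\rangle_{\mu_\ell}\to\langle u,v\rangle_\rho$ for continuous $u$ and $v$. Testing with an extremal field gives $\limsup\sigma_\ell\le1/S$.

Conversely, the definition of $\sigma_\ell$ provides nodal fields $u_\ell$ with

$$\max_{y\in\mathcal X_\ell}E_y(u_\ell)\le1-\eta_\ell,\qquad\|u_\ell\|^2_{\mu_\ell}=\frac{1-\eta_\ell}{\sigma_\ell+\eta_\ell}.$$

Fewer than $k$ bars have $|\varepsilon_i(u_\ell)|>1$. Otherwise we could start from $\underline x$ and share the remaining volume equally among $k$ such bars. By (F1) this would give a feasible $y$ with $E_y(u_\ell)>1-\eta_\ell$.

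Let $\mathcal G_\ell$ consist of the nodes that are not end points of such bars. At most $2k-2$ nodes are left out, so by (F2) Lemma 2 applies with $D=\Omega\cap B_R$, for each large $R$ and all large $\ell$. If $\Gamma\ne\emptyset$, the rigid motions in that lemma stay bounded as before, since clamped nodes approach every point of $\Gamma$.

Now apply the Arzelà–Ascoli argument. After subtraction of elements of $\mathcal K_\Gamma$, every subsequence has a further subsequence along which $\max_{\mathcal N_\ell\cap B_R}|u_\ell-u|\to0$ for all $R$, for some continuous $u$. The strain bounds and the clamping pass to the limit, so $u\in\mathcal M$. Thus $\|u_\ell\|_{\mu_\ell}^2\to\|u\|_\rho^2\le S$ along it, and $\liminf\sigma_\ell\ge1/S$. $\square$

Call the data *tight* if there is a sequence of $\eta_\ell$-fine problems with $\eta_\ell\to0$ and $\lambda_\ell^*\to1/S$.

**Lemma 4** *If the data are not tight, then there are $\eta>0$ and $C$ such that (1) holds for every $\eta$-fine problem.*

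*Proof* By Lemma 3 there are $\eta,\delta>0$ such that $\lambda^*\le(1-\delta)\sigma$ and $\sigma>0$ for every $\eta$-fine problem. Lemma 1 gives (1) with $C=1/\delta$. $\square$

### 3.2 Tight data and the symmetry theorem

It remains to find obstructions to tightness. Part (ii) of the next lemma depends on the strain in a bar being a single real number.

**Lemma 5** *Let the data be tight and let $v_1,\dots,v_N\in\mathcal M$.*

*(i) If $\sum_i\varepsilon_{ab}(v_i)^2\le1$ for all $a\ne b$, then $\sum_i\|v_i\|_\rho^2\le S$.*

*(ii) Let $u$ be extremal and put $\delta_i=\langle u,u-v_i\rangle_\rho$. Then, for all $c_1,\dots,c_N\ge0$,*

$$\Bigl\|\sum_i c_i(v_i-u)\Bigr\|_\rho^2\le2\sum_{i,j}c_ic_j\min\{\delta_i,\delta_j\}. \tag{5}$$

*Proof* Let $E_\ell$ be the stiffness forms of optimal designs along a sequence with $\lambda^*_\ell\to1/S$. The forms $Q_\ell=E_\ell-\lambda_\ell^*\langle\cdot,\cdot\rangle_{\mu_\ell}$ are positive semi-definite on the linear span of $\mathcal M$. For $w$ in this span, therefore,

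$$\|w\|_\rho^2\le S\liminf_\ell E_\ell(w). \tag{6}$$

The hypothesis of (i) gives $\sum_iE_\ell(v_i)\le1$, so (i) follows.

In (ii) we have $0\le Q_\ell(u)\le1-\lambda_\ell^*\|u\|^2_{\mu_\ell}\to0$ and $Q_\ell(v_i)\le1$. The Cauchy–Schwarz inequality gives $Q_\ell(u,v_i)\to0$, that is,

$$1-E_\ell(u,v_i)\to\delta_i/S.$$

For $\alpha,\beta,\gamma\in[-1,1]$ it holds that

$$(\alpha-\beta)(\alpha-\gamma)\le2|\alpha-\beta|\le2(1-\alpha\beta),$$

because $(1\mp\alpha)(1\pm\beta)\ge0$. Apply this to the strains of $u$, $v_i$ and $v_j$ in each bar, and sum with the bar volumes as weights. The result is

$$E_\ell(u-v_i,u-v_j)\le2\bigl(1-E_\ell(u,v_i)\bigr).$$

Since $i$ and $j$ can be interchanged, the upper limit of the left-hand side is at most $2\min\{\delta_i,\delta_j\}/S$. Now (6) with $w=\sum_ic_i(v_i-u)$ gives (5). $\square$

Let $\zeta(a)=Wa+c$ be a rigid motion, and let $\Phi_t$ be its flow, a group of isometries. Define

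$$(T_tu)(a)=e^{-tW}u(\Phi_t a),\qquad L_\zeta u=(\nabla u)\zeta-Wu.$$

Thus $L_\zeta$ is the derivative of $T_t$ at $t=0$. It maps $\mathcal K$ into itself.

**Theorem 1** *Let the data be tight, and suppose that the flow of $\zeta\in\mathcal K$ preserves $\Omega$ and $\Gamma$. Then, for every extremal field $u$, the field $L_\zeta u$ coincides a.e. on $P$ with an element of $\mathcal K_\Gamma$.*

*Proof* We may assume that $u$ is orthogonal to $\mathcal K_\Gamma$ in $L^2(\rho)$. By (A) and (B), $u$ is of class $H^1$ on bounded parts of $\Omega$. Hence $T_tu-u=\int_0^tT_sL_\zeta u\,ds$, and

$$(T_tu-u)/t\to L_\zeta u\quad\text{in }L^2\text{ on bounded parts of }\Omega. \tag{7}$$

The symmetry assumption gives $T_tu\in\mathcal M$. Thus $\|T_tu\|_\rho\le\|u\|_\rho$, and

$$\delta(t):=\langle u,u-T_tu\rangle_\rho\ge0\quad\text{for all }t.$$

Put $f=\rho u$. Since $T_t$ is an isometry of $L^2(\Omega)$ with adjoint $T_{-t}$, and $f$ has compact support,

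$$\delta(t)+\delta(-t)=\int_\Omega f\cdot(2u-T_tu-T_{-t}u)\,da=\int_\Omega(f-T_tf)\cdot(u-T_tu)\,da.$$

Let $0<t\le1$. Because $\rho$ has bounded variation, $\|\rho-\rho\circ\Phi_t\|_{L^1}\le Ct$. The identity

$$f-T_tf=\rho\,(u-T_tu)+(\rho-\rho\circ\Phi_t)\,T_tu$$

and (7) then give $\|f-T_tf\|_{L^1}\le Ct$. By Lemma 2, $|u-T_tu|\le Ct\log(2/t)$ on the support of $f-T_tf$. As $\delta(-t)\ge0$, we conclude that

$$0\le\delta(t)\le Ct^2\log(2/t). \tag{8}$$

We now average over many scales. In Lemma 5(ii) take

$$v_i=T_{2^{-i}}u,\qquad c_i=\frac{2^i}{iH_N},\qquad H_N=\sum_{i=1}^N\frac1i.$$

By (8), $\delta_j\le Cj4^{-j}$. Since $\sum_{i\le j}2^i/i\le3\cdot2^j/j$, the right-hand side of (5) is at most

$$4\sum_{j=1}^Nc_j\delta_j\sum_{i\le j}c_i\le\frac{C}{H_N^2}\sum_{j=1}^N\frac1j=\frac C{H_N}.$$

This tends to zero as $N\to\infty$. The field on the left-hand side of (5) is

$$\frac1{H_N}\sum_{i=1}^N\frac1i\,\frac{T_{2^{-i}}u-u}{2^{-i}}.$$

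It converges to $L_\zeta u$ in $L^2(\rho)$, by (7) and because $H_N\to\infty$. Therefore $\|L_\zeta u\|_\rho=0$. $\square$

*Remark* No symmetry of $\rho$ was used. Together with Lemma 4, the theorem gives (1) for any data with such a symmetry $\zeta$, as soon as one extremal field has $\|L_\zeta u\|_\rho\ne0$. The next two sections remove the need to know an extremal field.

## 4 The unsupported case

**Theorem 2** *Let the data be as in Section 2, with $\Gamma=\emptyset$. Let $\Omega$ be $\mathbb R^2$, $\mathbb R^3$, or a closed ball in $\mathbb R^3$ centred at the centre of mass of $\rho$. Then there are $\eta>0$ and $C$, depending only on the data, such that (1) holds for every $\eta$-fine problem. In particular, the fundamental eigenvalue is multiple at every optimal solution of such a problem.*

*Proof* By Lemma 4 it suffices to obtain a contradiction from tightness. Use coordinates with origin at the centre of mass and axes along the principal axes of inertia. We claim that every extremal field has the form

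$$u(a)=\kappa(a)+\varphi(a)\,a\quad\text{a.e. on }P,\qquad\kappa\in\mathcal K,\quad|\varphi|\le1. \tag{9}$$

*The claim for $d=2$.* Let $W$ be the rotation through a right angle. Theorem 1, applied to the translations and to $\zeta(a)=Wa$, gives $\kappa_0,\kappa_1,\kappa_2\in\mathcal K$ such that

$$\partial_1u=\kappa_1,\qquad\partial_2u=\kappa_2,\qquad(\nabla u)Wa-Wu=\kappa_0\quad\text{a.e. on }P.$$

Solving the last equation for $u$ shows that $u$ equals a polynomial field $q$ a.e. on $P$. By (C), $q$ satisfies the three equations identically. The first two imply that $e(q)$ is a constant matrix $G$, so $q(a)=Ga+\kappa(a)$. The third says that the symmetric matrix $GW-WG$ is zero, whence $G=cI$. Finally $|c|\le1$, since $u\in\mathcal M$.

*The claim for $d=3$.* Write $L_\omega$ for the derivative along $\zeta(a)=\omega\times a$. Apply Theorem 1 to three independent vectors $\omega$. This gives $\kappa_\omega\in\mathcal K$, linear in $\omega$, such that at almost every $a\in P$,

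$$\nabla u(a)(\omega\times a)-\omega\times u(a)=\kappa_\omega(a)\quad\text{for all }\omega\in\mathbb R^3.$$

The choice $\omega=a$ shows that $a\times u(a)$ equals the polynomial field $q(a)=-\kappa_a(a)$ a.e. on $P$. Since $L_\omega(a\times u)=a\times L_\omega u$, fact (C) yields the identities

$$a\cdot q(a)=0,\qquad L_\omega q=a\times\kappa_\omega .$$

The finite-dimensional space $\mathcal W=\{a\times\kappa(a)\mid\kappa\in\mathcal K\}$ is invariant under rotations. Integrating the second identity shows that every rotated copy of $q$ differs from $q$ by an element of $\mathcal W$. The same is then true of the average $\bar q$ of $q$ over all rotations. But $\bar q$ is rotation invariant, hence radial, and it is perpendicular to $a$. So $\bar q=0$ and $q=a\times\kappa$ for some $\kappa\in\mathcal K$.

The field $w=u-\kappa$ therefore satisfies $a\times w=0$, that is $w=\varphi a$, a.e. on $P$. By (C) we may differentiate $a\times w=0$ there. For a unit vector $\xi\perp a$ this gives $a\times((\nabla w)\xi-\varphi\xi)=0$. Hence $\varphi=\xi^{\mathsf T}e(u)\xi\in[-1,1]$, which proves (9).

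*The contradiction.* By (9), $S\le\int\rho|a|^2da$. Let $J$ be the reflection that changes the sign of the first coordinate. The field $a\mapsto Ja$ belongs to $\mathcal M$. By the choice of coordinates it is orthogonal to $\mathcal K$ in $L^2(\rho)$, so its squared norm is $\int\rho|a|^2da$. It is therefore extremal, and (9) applies to it.

Thus, for some $\kappa\in\mathcal K$, the affine field $Ja-\kappa(a)$ is parallel to $a$ on a set of positive measure, and hence everywhere. Such a field equals $ca$ for a constant $c$. Taking strains gives $J=cI$, which is false. $\square$

## 5 The supported case

Let $d=3$ and fix an axis, with cylindrical coordinates $(r,\theta,z)$. We say that $\Gamma$ has a *smooth patch* if there are an open ball $B$ not meeting the axis, with centre $a_0$, and a smooth function $F$ on $B$ such that

$$F(a_0)=0,\qquad\nabla F\ne0,\qquad B\cap(\Omega\setminus\Gamma)=\{F>0\}.$$

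The surface $\{F=0\}$ then lies in $\Gamma$. Examples are a cylinder or cone clamped at its base, and a body attached to a coaxial mast or hub.

**Theorem 3** *Let the data be as in Section 2, with $d=3$ and $\Omega$ compact. Suppose that $\Omega$ and $\Gamma$ are invariant under rotations about the axis, that $\Gamma$ has a smooth patch, and that $\rho>0$ a.e. in $\Omega\setminus\Gamma$. Then there are $\eta>0$ and $C$, depending only on the data, such that (1) holds for every $\eta$-fine problem. In particular, the fundamental eigenvalue is multiple at every optimal solution of such a problem.*

*Proof* Again suppose that the data are tight, and let $u$ be extremal. By Theorem 1 the derivative of $u$ along the rotation vanishes a.e. in $\Omega\setminus\Gamma$. Since $u=0$ on $\Gamma$, the field $u$ is axisymmetric. Split it into a meridional and a torsional part,

$$u=v+\tau,\qquad v=u_re_r+u_ze_z,\qquad\tau=\psi\,re_\theta .$$

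The mirror image of $u$ in a plane through the axis is $v-\tau$. So $v\pm\tau\in\mathcal M$, and hence $v,\tau\in\mathcal M$. Also $\|v\|_\rho^2+\|\tau\|_\rho^2=S$.

For a field $w$ and a unit vector $\xi$, write $\varepsilon_w=\xi^{\mathsf T}e(w)\xi$. The pointwise inequalities below hold a.e. and for all $\xi$. By (A), $|\varepsilon_v|+|\varepsilon_\tau|\le1$, and consequently

$$\Theta:=1-\varepsilon_v^2-\varepsilon_\tau^2\ge1-\max\{|\varepsilon_v|,|\varepsilon_\tau|\}. \tag{10}$$

It suffices to find a non-zero Lipschitz field $w$ that vanishes on $\Gamma$ and satisfies

$$\varepsilon_w^2\le C\,\Theta. \tag{11}$$

Indeed, by (A) the fields $v$, $\tau$ and $C^{-1/2}w$ then satisfy the hypothesis of Lemma 5(i), while their squared norms add up to more than $S$.

Put $h=u_r/r$ and $\gamma=\frac12r\nabla\psi$, a vector perpendicular to $e_\theta$. Then

$$e(v)e_\theta=he_\theta,\qquad e(\tau)e_\theta=\gamma,\qquad\varepsilon_\tau=2\xi_\theta\,(\gamma\cdot\xi).$$

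The matrices $e(v)$ and $e(u)$ have operator norm at most one. Therefore

$$|\varepsilon_v|\le1-(1-|h|)\,\xi_\theta^2,\qquad|\varepsilon_\tau|\le|\gamma|\le\sqrt{1-h^2}. \tag{12}$$

There are three cases.

*Case 1: $u_r\not\equiv0$.* The function $h$ is continuous on the connected set $\Omega\cap\{r>0\}$ and vanishes at $a_0$. Hence, for some $c>0$, there is a non-empty open axisymmetric set $O\subset\Omega\cap\{r>0\}$ on which $c<|h|<\frac12$. This set does not meet $\Gamma$. By (10) and (12), $\Theta\ge\frac12c^2\xi_\theta^2$ on $O$.

Take $w=\chi\,re_\theta$, where $\chi\not\equiv0$ is smooth, axisymmetric and compactly supported in $O$. Then $\varepsilon_w=r\xi_\theta(\nabla\chi\cdot\xi)$, and (11) holds.

*Case 2: $u_r\equiv0$ and $u_z\not\equiv0$.* Now

$$2e(v)=e_z\nabla u_z^{\mathsf T}+\nabla u_z\,e_z^{\mathsf T},$$

so $|\nabla u_z|\le2$ and $|\partial_zu_z|\le1$. Take $w=u_z\,re_\theta$, which is Lipschitz and vanishes on $\Gamma$. With $p=\nabla u_z\cdot\xi$ we have

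$$\varepsilon_v=\xi_zp,\qquad\varepsilon_w=r\xi_\theta p.$$

If $|\varepsilon_v|\ge|\varepsilon_\tau|$, then $\Theta\ge\xi_\theta^2$ by (10) and (12), and (11) holds.

Otherwise put $s=1-|\varepsilon_\tau|$, so that $|\varepsilon_v|\le s\le\Theta$. The matrices

$$N_\pm=I-\operatorname{sign}(\varepsilon_\tau)\,e(\tau)\pm e(v)$$

have their eigenvalues in $[0,2]$, and $\xi^{\mathsf T}(N_++N_-)\xi=2s$. Hence

$$|2e(v)\xi|^2=|N_+\xi-N_-\xi|^2\le2|N_+\xi|^2+2|N_-\xi|^2\le8s.$$

On the other hand,

$$|2e(v)\xi|^2=|pe_z+\xi_z\nabla u_z|^2\ge p^2+2\varepsilon_v\,\partial_zu_z\ge p^2-2s.$$

So $p^2\le10\,\Theta$, and (11) holds again.

*Case 3: $v\equiv0$.* Let $\bar\psi(a)$ be the infimum of $\int2\,ds/r$ over paths in $\Omega\cap\{r>0\}$ from $a$ to $\Gamma$. Since $r|\nabla\psi|\le2$ and $\psi=0$ on $\Gamma\cap\{r>0\}$, we have $|\psi|\le\bar\psi$.

The function $\bar\psi$ is axisymmetric and satisfies $r|\nabla\bar\psi|\le2$. A straight path in a meridian half-plane to a rotated copy of $a_0$ shows that $\bar\psi\le C(1+|\log r|)$. Hence $\bar\psi\,re_\theta$ extends continuously by zero to the axis. Its bar strains are at most one in modulus on segments that miss the axis, and by continuity on all segments. It thus belongs to $\mathcal M$ and is extremal, so we may assume that $\psi=\bar\psi$.

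Close to $a_0$, on the side $F>0$, the function $\psi$ is the distance to a smooth surface in a smooth metric. There is therefore a non-empty open axisymmetric set $O\subset\Omega\setminus\Gamma$, away from the axis, on which $\gamma$ is a smooth unit vector field. Let $\nu=e_\theta\times\gamma$, and use components in the orthonormal frame $(\gamma,\nu,e_\theta)$. On $O$,

$$\Theta=1-4\xi_\gamma^2\xi_\theta^2\ge\xi_\nu^2+(\xi_\gamma^2-\xi_\theta^2)^2. \tag{13}$$

We look for $w=\alpha\nu+\beta\gamma$, with $\alpha$ and $\beta$ smooth, axisymmetric and compactly supported in $O$, such that $e_{\gamma\gamma}(w)+e_{\theta\theta}(w)=0$. This equation reads

$$\gamma\cdot\nabla\beta+\frac{\gamma_r}{r}\,\beta+g\,\alpha=0,\qquad g=\gamma\cdot(\nabla\nu)\gamma+\frac{\nu_r}{r}.$$

If $g\equiv0$ on $O$, take $\beta=0$ and any $\alpha\not\equiv0$. If not, take $\beta\not\equiv0$ supported where $g\ne0$, and solve for $\alpha$. In either case $w\not\equiv0$ and

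$$\varepsilon_w=e_{\gamma\gamma}(w)\,(\xi_\gamma^2-\xi_\theta^2)+\xi_\nu\bigl(2e_{\gamma\nu}(w)\xi_\gamma+e_{\nu\nu}(w)\xi_\nu\bigr).$$

Now (11) follows from (13).

All three cases contradict tightness, and Lemma 4 completes the proof. $\square$

## 6 Discussion

For the trusses covered by Theorems 2 and 3, coalescence follows from the data. Within this class the theorems also address the three questions of Thore (2016). They hold at all optimal solutions, extreme or not. They allow singular mass and stiffness matrices. They allow upper bounds on the bar volumes, with no requirement on the number of bars strictly between their bounds. On a regular grid in a bounded domain, (F1) and (F2) permit upper bounds as small as a constant divided by the number of nodes.

Inequality (1) also applies to computed designs, whatever the algorithm: the gap between the two lowest eigenvalues is at most proportional to the error in the objective. Since $1/\lambda_1(x)$ is the maximum eigenvalue of the compliance matrix $A(x)^{-1}$, the multiplicity statements apply equally to the corresponding worst-case compliance problem.

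Some fineness assumption is necessary. Consider the unsupported three-bar truss with equal masses at $(\pm1,0)$ and $(0,t)$, where $t$ is small. For each bar there is a displacement of unit norm that strains only that bar, and by $O(t)$. Hence $\lambda_1(x)\le Ct^2\min_ix_i$, while equal volumes give $\lambda_1$ of order $t^2$. The optimal volumes therefore stay bounded away from zero as $t\to0$. So does $\lambda_2$, because the stiffness has rank two at $t=0$. The optimal eigenvalue of this coarse problem is thus simple.

## 7 Future work

Three questions are left open.

(i) The threshold $\eta$ and the constant $C$ come from a compactness argument and are not explicit. The proofs also give only multiplicity at least two. Is the multiplicity always at least three for the unsupported spatial trusses of Theorem 2?

(ii) The mass of the bars has been neglected. Including it changes the definition of $\mathcal M$, and without supports it makes the projection onto the rigid-body modes depend on the design.

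(iii) Theorem 1 needs a continuous symmetry of the design domain and the supports. It would be of interest to know whether, in three dimensions, a smooth clamped patch adjacent to the mass is enough by itself.
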